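\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\qed}{\phantom{.}\hfill$\square$\par\medskip}

\begin{document}

\title{Tight Bounds on the Minimum Distance of\\ Structured LDPC Codes over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider LDPC codes of length $n$ with a parity-check matrix $[\bC\,\vert\,\bM]$ in which the columns of the square matrix $\bC$ have weight $2$ and form a cycle, and those of $\bM$ have weight $r\geq 3$ and cover every row. Arnault, Gaborit, Rozendaal, Saussay and Zémor bounded the minimum distance of the binary codes of this form by $O(n^{\frac{r-2}{r-1}+\epsilon})$. We show that $\frac{r-2}{r-1}$ is the exact exponent over large fields. For fixed $r$ and constant rate, the best minimum distance over $\F_q$ is $\Theta(n^{\frac{r-2}{r-1}}(\ln n)^{\frac{1}{r-1}})$ once $q$ exceeds a suitable constant times $(n/\ln n)^{\frac1{r-1}}$. The upper bound holds over every field, and for $r\geq4$ the field size is optimal up to a factor $O(\ln n)$. Over the same large fields we also find the best order of every generalised Hamming weight. When $r\sim\lambda\ln n$, the rate tends to $R\in(0,1)$ and $q\geq n^{\lambda+\epsilon}$, we show that the best relative distance converges to $(1-R)e^{-1/\lambda}$.
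\end{abstract}


\section{Introduction}

This note is about LDPC codes with a parity-check matrix $[\bC\,\vert\,\bM]$, where $\bC$ is square with two cyclic diagonals and each column of $\bM$ has $r\geq3$ non-zero entries. Such a code is encoded by a sparse multiplication followed by one accumulation. The same encoder underlies expand-accumulate codes, which serve to generate correlated randomness \cite{B22} and to build proof systems over large fields \cite{B24}. Both applications depend on the minimum distance.

For binary codes, Tillich and Zémor \cite{TZ06} showed that the typical minimum distance is $\Omega(n^{(r-2)/r})$ and that it never exceeds $O(n^{(r-1)/r})$; see also \cite{BMS09} for repeat-accumulate codes. Arnault, Gaborit, Rozendaal, Saussay and Zémor \cite{A25} lowered the upper bound to $O(n^{\frac{r-2}{r-1}+\epsilon})$. Their proof cancels nearby entries in pairs, and does not apply to arbitrary coefficients in a large field. On the non-binary side, codes with several accumulators are analysed in \cite{RG11,AZ26,K}, and \cite{B24} proves that expand-accumulate codes of growing weight reach a constant relative distance. The best distance allowed by a given pattern of non-zero entries is studied in \cite{BKHS26,HYH26}. We are not aware of matching bounds for non-binary codes with one accumulator when the pattern may be chosen freely.

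We prove an upper bound $O(n^{\frac{r-2}{r-1}}(\ln n)^{\frac1{r-1}})$, for fixed $r$, that holds over every field. We then show that at constant rate it is attained, logarithm included, by random codes over fields whose size is of order $(n/\ln n)^{1/(r-1)}$ or more. Thus, among bounds that depend only on the Tanner graph, the factor $n^{\epsilon}$ of \cite{A25} can be reduced to $(\ln n)^{1/(r-1)}$ and no further. The ratio between our leading constants tends to $1$ as $r$ grows, which gives exact asymptotics for logarithmic column weight. The lower bound says nothing about binary codes. In fact we show, for $r\geq4$, that it fails over substantially smaller fields.


\section{Structured LDPC codes over a field: Main theorems}

Let $\F$ be a field, let $k=n-m$, and index rows by $\Z_m$. An \emph{$(n,m,r)$-structured LDPC code} over $\F$ is the kernel of an $m\times n$ matrix $\bH=[\bC\,\vert\,\bM]$ with
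\[\bC = \begin{pmatrix}
\ast &      &        &      & \ast \\
\ast & \ast &        &      &   \\
     & \ast & \ddots &      &   \\
     &      & \ddots & \ast &   \\
     &      &        & \ast & \ast
\end{pmatrix}.\]
The stars are arbitrary non-zero elements, so column $i$ of $\bC$ has support $\{i,i+1\}$. The $k$ columns of $\bM$ have weight $r\geq3$, and every row of $\bM$ is non-zero. We assume throughout that
\begin{equation}\label{eq:exist}
m\geq r\quad\text{and}\quad kr\geq m,
\end{equation}
as these requirements force. In particular $k\geq n/(r+1)$. For $\F=\F_2$ we recover the family of \cite{A25}. Since $\bC$ has rank at least $m-1$, the code has dimension $k$ or $k+1$.

The $j$-th generalised Hamming weight $d_j$ is the smallest size of the support of a subcode of dimension $j$ \cite{W91}, so that $d_1=d_{\min}$. For $1\leq j\leq k$ we put
\[
L_j=j\ln\frac{ek}{j},\qquad
\Delta_j=m\Big(\frac{L_j}{k}\Big)^{\frac1{r-1}},\qquad
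c_r=(11r)^{\frac4{r-1}}.
\]
Note that $L_j$ increases with $j$, that $j\leq L_j\leq k$, and that $c_r\to1$ as $r\to\infty$. We have not optimised the numerical constants.

\begin{theorem}\label{thm:upper}
Over any field, every $(n,m,r)$-structured LDPC code satisfies
\[d_j\leq c_r\Delta_j+14r^2L_j\qquad\text{for all }1\leq j\leq k.\]
In particular, $d_{\min}=O(n^{\frac{r-2}{r-1}}(\ln n)^{\frac1{r-1}})$ for fixed $r$.
\end{theorem}

Our main result is the matching lower bound.

\begin{theorem}\label{thm:lower}
Suppose that $m\geq2r^2$ and that the prime power $q$ satisfies
\begin{equation}\label{eq:field}
q-1\geq120\,r^3e^rc_r\Big(\frac{k}{\ln(ek)}\Big)^{\frac1{r-1}}.
\end{equation}
For every choice of $\bC$ over $\F_q$, there is an $(n,m,r)$-structured LDPC code with this matrix $\bC$ such that
\[d_j>\Delta_j/c_r\qquad\text{for all }1\leq j\leq k.\]
The random code of Section~\ref{sec:lower} has this property with probability at least $1-r^{-3}$, and with probability tending to $1$ when $r$ is fixed and $n\to\infty$.
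\end{theorem}

\begin{corollary}\label{cor:main}
Let $n\to\infty$ with $k/n\to R\in(0,1)$, and assume \eqref{eq:exist} and \eqref{eq:field}. Let $d_j^*$ be the largest value of $d_j$ among $(n,m,r)$-structured LDPC codes over $\F_q$.
\begin{enumerate}
\item If $r\geq3$ is fixed, then $d_j^*=\Theta(\Delta_j)$ uniformly in $1\leq j\leq k$. In particular,
\[d_1^*=\Theta\big(n^{\frac{r-2}{r-1}}(\ln n)^{\frac1{r-1}}\big).\]
\item If $r\to\infty$ and $r\leq n^{1/3}$, then $d_1^*\sim\Delta_1$. In particular, if $r\sim\lambda\ln n$ for a constant $\lambda>0$, then
\[d_1^*/n\to(1-R)e^{-1/\lambda}.\]
In this last case, $q\geq n^{\lambda+\epsilon}$ with fixed $\epsilon>0$ implies \eqref{eq:field} for large $n$.
\end{enumerate}
\end{corollary}
\noindent
\textit{Proof:} We only need to control the term $14r^2L_j$ of Theorem~\ref{thm:upper}. As $L_j/k\leq1$, we have $L_j\leq(k/m)\Delta_j$, which settles the first case. In the second, $\Delta_1=n^{1-o(1)}$ whereas $r^2L_1=O(n^{2/3}\ln n)$, and $c_r\to1$. If $r\sim\lambda\ln n$, then $(L_1/k)^{1/(r-1)}\to e^{-1/\lambda}$ and the right-hand side of \eqref{eq:field} is $n^{\lambda+o(1)}$. \qed

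For example, with $r=3$ the best minimum distance is $\Theta(\sqrt{n\ln n})$, and a field of size $O(\sqrt{n/\ln n})$ suffices. The last theorem shows that, for fixed $r\geq4$, condition \eqref{eq:field} cannot be weakened by more than a logarithmic factor. It does not cover $r=3$.

\begin{theorem}\label{thm:field}
Fix integers $r$ and $h$ with $2\leq h\leq r/2$. Uniformly in $m$ and $q$, every $(n,m,r)$-structured LDPC code over $\F_q$ satisfies
\[d_{\min}=O\bigg(n\Big(\frac{q^{h-1}(\ln n)^h}{n}\Big)^{\frac1{r-h}}\bigg).\]
In particular, if $r\geq4$ and $d_{\min}=\Omega(n^{\frac{r-2}{r-1}}(\ln n)^{\frac1{r-1}})$, then $q=\Omega\big((n/\ln n)^{\frac1{r-1}}/\ln n\big)$.
\end{theorem}


\section{Proof strategy}

An \emph{arc} is a sequence $J=(i,i+1,\dots,i+l-1)$ of consecutive rows, with $1\leq l\leq m$. Its \emph{inner columns} are the columns $i,\dots,i+l-2$ of $\bC$. They form a bidiagonal matrix of rank $l-1$. Hence there is a linear form $\phi_J$ on $\F^m$, whose coefficients are non-zero exactly on $J$, such that a vector supported in $J$ is a combination of inner columns if and only if $\phi_J$ vanishes on it. We fix one such form for each arc. Once its inner columns may be used, an arc therefore imposes only one linear constraint, whatever its length.

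\begin{proposition}\label{prop:arcs}
If a union $U$ of at most $I$ arcs contains the supports of at least $I+j$ columns of $\bM$, then $d_j\leq|U|+j$.
\end{proposition}
\noindent
\textit{Proof:} At most $I$ rows $i\in U$ have $i+1\notin U$, so $U$ contains the supports of at least $|U|-I$ columns of $\bC$. We can thus select $|U|+j$ columns of $\bH$ supported in $U$. Their rank is at most $|U|$. \qed

To prove Theorem~\ref{thm:upper}, we first confine $r-2$ entries of about $k\delta^{r-2}$ columns to a few arcs of total length $\delta m$. This is a packing step in the spirit of \cite{TZ06,BMS09}, except that two entries of each column are left free. We then treat these two entries as an edge between short arcs, as Breiling \cite{B04} does for turbo codes. The resulting graph has about $k\delta^{r-2}$ vertices, and some $O(\ln k)$ of them span enough edges for Proposition~\ref{prop:arcs} to apply with $j=1$. The short arcs involved have total length about $m\ln k/(k\delta^{r-2})$, which equals $\delta m$ when $k\delta^{r-1}=\ln k$.

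To prove Theorem~\ref{thm:lower}, we observe that a light codeword yields $w$ columns of $\bM$ lying in $I$ arcs of small total length. If $I<w$, this is an unlikely event for the positions of the entries. Each further arc makes the positions more likely by a factor of order $1/\delta$, but requires a coincidence among the coefficients, of probability of order $1/q$. This is why the field size should be of order $1/\delta$. A covering argument is also used in \cite{K}, for two accumulators over a large field.


\section{Proof of Theorem~\ref{thm:upper}}

\subsection*{Notation and definitions}

To \emph{cut $\Z_m$ into $N$ cells} is to partition it into $N$ arcs of at most $m/N+1$ rows each, empty cells being allowed. We list the non-zero entries of each column of $\bM$ in an arbitrary fixed order. Graphs may have loops and multiple edges, and a loop contributes $2$ to the degree.

We begin with the packing step.

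\begin{lemma}\label{lem:anchor}
Let $0<\delta\leq1$ and $0\leq s\leq r-2$. There is a union $A$ of at most $r^2$ disjoint arcs, with $|A|\leq(1-1/r)\delta m+r^2$, such that at least $k\delta^s/8$ columns of $\bM$ have their first $s$ non-zero entries in~$A$.
\end{lemma}
\noindent
\textit{Proof:} Put $\alpha=(1-1/r)\delta$ and $N=\lceil r^2/\alpha\rceil$, so that $\alpha/(1+r^{-2})\leq r^2/N\leq\alpha$. Cut $\Z_m$ into $N$ cells, and let $A$ be the union of a uniformly random set of $r^2$ cells. Then $|A|\leq\alpha m+r^2$. Any $s$ given rows all belong to $A$ with probability at least
\[
\prod_{i=0}^{s-1}\frac{r^2-i}{N}\geq\frac12\Big(\frac{r^2}{N}\Big)^s
\geq\frac{\delta^s}{2}\cdot\frac{(1-1/r)^s}{(1+r^{-2})^s}
\geq\frac{\delta^s}{2e^{4/3}}\geq\frac{\delta^s}{8}.
\]
The claim follows by averaging over $A$. \qed

The next lemma is a variant of the Moore bound, proved by the usual ball-growing argument.

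\begin{lemma}\label{lem:graph}
Let $1\leq g\leq N$ be integers. A graph with $N$ vertices and at least $5N$ edges has a subgraph with $v\leq6g\ln(eN/g)$ vertices and at least $v+g$ edges.
\end{lemma}
\noindent
\textit{Proof:} Repeatedly delete vertices of degree at most $4$. We are left with a graph of minimum degree at least $5$, with $N'\geq1$ vertices and at least $4N'+N$ edges. If $N'\leq g$, this graph is as required.

Otherwise choose $g$ of its vertices as roots, and let $B_i$ be the set of its vertices within distance $i$ of a root. Take the least $i\geq0$ with $|B_{i+1}|\leq2|B_i|$. Then $2^ig\leq N$. Let $E$ be the set of edges meeting $B_i$. Summing degrees in the graph $(B_{i+1},E)$ gives $2|E|\geq5|B_i|+(|B_{i+1}|-|B_i|)$, whence
\[|E|-|B_{i+1}|\geq2|B_i|-|B_{i+1}|/2\geq g.\]
A breadth-first forest joining $B_{i+1}$ to the roots has $|B_{i+1}|-g$ edges, so it misses at least $2g$ edges of $E$. Keep $2g$ such edges, all the roots, and the forest paths from the ends of these edges to the roots. The number of vertices kept is
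\[v\leq g+4g(i+1)\leq g\big(5+4\log_2(N/g)\big)\leq6g\ln(eN/g),\]
and the number of edges kept is $(v-g)+2g$. \qed

\noindent
\textit{Proof of Theorem~\ref{thm:upper}:} Let $\delta=c_r\Delta_j/m$, so that $k\delta^{r-1}=(11r)^4L_j$. If $\delta>1$, the result follows from $d_j\leq m+j$, which holds because $\bH$ has $m$ rows. Assume that $\delta\leq1$, and take the set $A$ and the columns given by Lemma~\ref{lem:anchor} for $s=r-2$. Put $g=r^2+j$ and $N=\lfloor k\delta^{r-2}/40\rfloor$. Then
\[g\leq2r^2j\leq300\,r^4L_j/\delta\leq N\leq k.\]
Cut $\Z_m$ into $N$ cells. For each selected column, draw an edge between the cells that contain its last two non-zero entries. There are at least $5N$ edges, so Lemma~\ref{lem:graph} gives $v\leq12r^2L_j$ cells that span at least $v+g$ edges.

Let $U$ be the union of $A$ and these cells. It is a union of at most $r^2+v$ arcs and contains the supports of at least $r^2+v+j$ columns of $\bM$. By Proposition~\ref{prop:arcs},
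\[
d_j\leq\Big(1-\frac1r\Big)\delta m+r^2+12r^2L_j\Big(\frac mN+1\Big)+j\leq\delta m+14r^2L_j.
\]
The statement on $d_{\min}$ follows from $m\leq n$ and $n/(r+1)\leq k\leq n$. \qed


\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection*{Notation and definitions}

We fix $\bC$, assume that $m\geq2r^2$, and draw $\bM$ from a version of Gallager's ensemble \cite{G63}. Split the rows into classes $P_1,\dots,P_r$ of sizes $\lfloor m/r\rfloor$ or $\lceil m/r\rceil$. For each $i$, write down uniformly random permutations of $P_i$ one after the other, all permutations being independent. The $l$-th term of this list is the \emph{position} of the $i$-th non-zero entry of column $l$. The \emph{values} of the $kr$ non-zero entries are uniform in $\F_q^*$, and independent of each other and of the positions.

Every column has weight $r$. Every row is non-zero, because \eqref{eq:exist} gives $k\geq\lceil m/r\rceil$. When $r$ divides $m$ and $m$ divides $kr$, all rows have the same weight.

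Let $S$ be a set of columns of $\bM$, and $\bM_S$ the submatrix they form. A row is \emph{occupied} if it is non-zero in $\bM_S$. A \emph{cover} of $S$ is a set of disjoint arcs $J_1,\dots,J_I$ that together contain all occupied rows, each of which begins and ends at an occupied row. The \emph{kernel} of the cover is
\[\{\bx\in\F_q^S:\ \phi_{J_i}(\bM_S\bx)=0\text{ for }1\leq i\leq I\}.\]
We call the cover \emph{$j$-singular} if its kernel has dimension at least $j$ and has full support, meaning that no coordinate vanishes identically on it.

We first show that a small subcode produces a short singular cover.

\begin{lemma}\label{lem:cover}
If $d_j\leq d<m$, then some set of $w$ columns of $\bM$, with $j\leq w\leq d$, has a $j$-singular cover by $I$ arcs of total length at most $d-w+I$, for some $I\geq1$.
\end{lemma}
\noindent
\textit{Proof:} Take a subcode $D$ of dimension $j$ whose support has size at most $d$. This support consists of a set $Y$ of columns of $\bC$ and a set $S$ of $w$ columns of $\bM$. As $|Y|<m$, the columns in $Y$ are linearly independent. The projection of $D$ to $\F_q^S$ is therefore injective, and $w\geq j$.

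Consider the graph whose vertices are the rows met by $Y\cup S$ and whose edges are the supports of the columns in $Y$. Its components are paths, which we view as arcs $J_1,\dots,J_I$. Their total length is $|Y|+I\leq d-w+I$. A row that meets one column of the support of $D$ must meet a second one, for otherwise that coordinate would vanish on $D$. An end of a path meets at most one column in $Y$, so it is occupied. Hence the arcs form a cover of $S$.

Each column in $Y$ is either an inner column of $J_i$ or disjoint from $J_i$. Applying $\phi_{J_i}$ to $\bC\by+\bM_S\bx=0$ thus shows that the kernel of the cover contains the projection of $D$. This projection has dimension $j$ and full support. \qed

We now estimate the probability that a short cover exists. This involves the positions only.

\begin{lemma}\label{lem:positions}
Let $S$ be a fixed set of $w$ columns, and let $I\geq1$, $0<\delta\leq1$ and $u\geq\delta m$. The probability that the occupied rows are contained in at most $I$ arcs of total length at most $u$ is at most
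\[\Big(\frac{60r^2}{\delta}\Big)^I\Big(6\Big(\frac um\Big)^r\Big)^w.\]
\end{lemma}
\noindent
\textit{Proof:} First fix a set $V$ of rows. Any $b$ prescribed terms of a random permutation of $P_i$ all lie in $V$ with probability at most $(|V\cap P_i|/|P_i|)^b$. By independence and the inequality of arithmetic and geometric means, all occupied rows lie in $V$ with probability at most
\begin{equation}\label{eq:fixed}
\prod_{i=1}^r\Big(\frac{|V\cap P_i|}{|P_i|}\Big)^w
\leq\Big(\frac{|V|}{m-r}\Big)^{rw}
\leq\Big(2\Big(\frac{|V|}{m}\Big)^r\Big)^w,
\end{equation}
where we used $(1-r/m)^r\geq1-r^2/m\geq1/2$.

Next we round the arcs, so that few sets $V$ need to be considered. Let $\tau=u/(2rI)$ and $t=\lceil\tau\rceil$. Partition $\Z_m$ into $N=\lceil m/t\rceil$ blocks of $t$ consecutive rows, the last block being possibly shorter. Given at most $I$ arcs of total length at most $u$, let $V$ be the union of the blocks they meet. Then
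\[|V|\leq u+2I(t-1)\leq(1+1/r)u.\]
The set $V$ consists of at most $I$ disjoint runs of consecutive blocks, with at most $|V|/\tau+1\leq(2r+3)I$ blocks in all. Allowing empty runs, we can specify it by a multiset of $I$ initial blocks and by $I$ lengths. Since $N-1\leq m/\tau\leq2rI/\delta$, the number of possible sets $V$ is at most
\[
\binom{N+I-1}{I}\binom{(2r+4)I}{I}
\leq\Big(\frac{e^2(2r+1)(2r+4)}{\delta}\Big)^I
\leq\Big(\frac{60r^2}{\delta}\Big)^I.
\]
We conclude by \eqref{eq:fixed}, as $2(1+1/r)^r\leq6$. \qed

The values control whether a cover with many arcs can be singular.

\begin{lemma}\label{lem:values}
Let $S$ be a fixed set of $w\geq j$ columns, and let $I=w-j+a$ with $a\geq1$. Conditionally on the positions, the probability that $S$ has a $j$-singular cover by exactly $I$ arcs is at most $e^{2w}r^I(q-1)^{-a}$.
\end{lemma}
\noindent
\textit{Proof:} In a cover, each arc ends at the last occupied row before the start of the next arc. A cover is therefore determined by its starting rows, and there are at most $\binom{rw}{I}$ covers by $I$ arcs.

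Fix one of them, and reveal the values in $J_1,J_2,\dots,J_I$ in turn. Let $K_0=\F_q^S$, and let $K_i$ be the set of $\bx\in K_{i-1}$ with $\phi_{J_i}(\bM_S\bx)=0$. Say that step $i$ is \emph{idle} if $K_{i-1}$ has full support and $K_i=K_{i-1}$.

Suppose that $K_{i-1}$ has full support. Pick a non-zero entry of $\bM_S$ in the rows of $J_i$, say in column $l$, and pick $\bx\in K_{i-1}$ with $x_l\neq0$. Then $\phi_{J_i}(\bM_S\bx)$ is a non-constant affine function of the value of this entry, which has not yet been revealed. So, whatever happened earlier, step $i$ is idle with probability at most $1/(q-1)$.

If the cover is $j$-singular, then every $K_i$ has full support and the dimension drops at most $w-j$ times. At least $a$ steps are then idle. The probability we seek is thus at most
\[\binom{rw}{I}\binom{I}{a}(q-1)^{-a}.\]
The product of the two binomials is the coefficient of $X^aZ^{I-a}$ in $(1+X+Z)^{rw}$. Evaluating at $X=Z=1/r$ bounds it by $e^{2w}r^I$. \qed

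It remains to combine the three lemmas.

\medskip\noindent
\textit{Proof of Theorem~\ref{thm:lower}:} Fix $j$, and put $d=\Delta_j/c_r$ and $\delta=\delta_j=d/m$. Then
\[k\delta^{r-1}=\frac{L_j}{(11r)^4},\qquad\delta<1.\]
Put also $\theta=60r^3/\delta$. Since $\delta_j\geq\delta_1$, condition \eqref{eq:field} gives $q-1\geq2\theta e^r$.

Suppose that $d_j\leq d$. Take the set of $w$ columns and the cover by $I$ arcs given by Lemma~\ref{lem:cover}, and let $a=\max(0,I-w+j)$. The cover has total length at most $d+a$. It has at most $w-j+a$ arcs, with equality if $a\geq1$. Moreover, as $w\leq d$,
\[\Big(\frac{d+a}{m}\Big)^{rw}=\delta^{rw}\Big(1+\frac ad\Big)^{rw}\leq\delta^{rw}e^{ra}.\]
For given $w$ and $a$, we sum over the at most $k^w/w!$ sets of columns. We apply Lemma~\ref{lem:positions} with $u=d+a$, and then Lemma~\ref{lem:values} if $a\geq1$. For $a=0$ the expression in Lemma~\ref{lem:values} is at least $1$, so we may include it in that case too. The contribution of the pair $(w,a)$ is at most
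\begin{multline*}
\frac{k^w}{w!}\Big(\frac{60r^2}{\delta}\Big)^{w-j+a}(6\delta^r)^we^{ra}\cdot\frac{e^{2w}r^{w-j+a}}{(q-1)^a}\\
=\theta^{-j}\,\frac{(6e^2\theta k\delta^r)^w}{w!}\Big(\frac{\theta e^r}{q-1}\Big)^a
\leq\theta^{-j}\,\frac{(L_j/(4r))^w}{w!}\,2^{-a},
\end{multline*}
because $6e^2\theta k\delta^r\leq2700\,r^3k\delta^{r-1}\leq L_j/(4r)$. Summing over $w$ and $a$, we get
\[\Pr[d_j\leq d]\leq2\,\theta^{-j}e^{L_j/(4r)}.\]
Write $z=ek/j$. The inequality $\ln z\leq2\sqrt z/e$ gives $L_j/k\leq2/\sqrt z$, and hence $\delta^{r-1}\leq z^{-1/2}$. It follows that $j\ln(1/\delta)\geq L_j/(2r)$, that is, $e^{L_j/(4r)}\leq\delta^{-j/2}$. Therefore
\[
\Pr\big[d_j\leq\Delta_j/c_r\text{ for some }1\le j\le k\big]
\leq2\sum_{j=1}^k\bigg(\frac{\sqrt{\delta_j}}{60r^3}\bigg)^j
\leq\frac{2}{60r^3-1}\leq r^{-3}.
\]
If $r$ is fixed and $n\to\infty$, then $\delta_j\to0$ for each fixed $j$, and the sum tends to $0$ by dominated convergence. \qed


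\section{Proof of Theorem~\ref{thm:field}}

Over a small field, we can afford to leave $2h$ entries of each column free instead of two. We split them into two halves and view each half as a vertex. This way of turning sparse columns into edges is taken from Naor and Verstraëte \cite{NV08}.

\medskip\noindent
\textit{Proof of Theorem~\ref{thm:field}:} We may assume that $\ln n\geq g$, where $g=r^2+1$. Define $\delta>0$ by
\[k\delta^{r-h}=40\,q^{h-1}(2\ln n)^h.\]
As $k\geq n/(r+1)$, it suffices to prove that $d_{\min}=O(\delta n)$, and we may assume that $\delta\leq1$. Take the set $A$ and the columns given by Lemma~\ref{lem:anchor} for $s=r-2h$. Cut $\Z_m$ into $N=\lceil(\ln n)/\delta\rceil\leq2(\ln n)/\delta$ cells.

Write a vector $\bu$ of weight $h$ as $\bu_1+\dots+\bu_h$, where the $\bu_i$ have weight $1$ and are ordered by row, and let $J_i$ be the cell that supports $\bu_i$. The \emph{type} of $\bu$ consists of $(J_1,\dots,J_h)$ together with the vector $(\phi_{J_1}(\bu_1),\dots,\phi_{J_h}(\bu_h))\in(\F_q^*)^h$, taken up to a scalar. Two vectors of this type are proportional modulo the inner columns of $J_1,\dots,J_h$. The types range over a set of size $T=N^h(q-1)^{h-1}$, and our choice of $\delta$ gives
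\[g\leq T,\qquad5T\leq k\delta^{r-2h}/8.\]

Write each selected column as $\bz+\bu+\bu'$, where $\bz$ is supported in $A$ and $\bu,\bu'$ have weight $h$, and draw an edge between the types of $\bu$ and $\bu'$. Lemma~\ref{lem:graph} gives $v=O(\ln n)$ types and $v+g$ columns whose edges join these types. Let $W$ be the set of inner columns of the arcs of $A$ and of the at most $hv$ cells that appear in these types. Modulo the span of $W$, our $v+g$ columns lie in a space of dimension at most $r^2+v<v+g$. They are therefore dependent modulo this span, which yields a non-zero codeword of weight at most
\[|W|+v+g\leq|A|+hv\,m/N+v+g=O(\delta m+\ln n).\]
This is $O(\delta n)$, since $r-h\geq2$ implies $\delta\geq n^{-1/2}$. The last assertion of the theorem is obtained by taking $h=2$ and solving for $q$. \qed


\begin{thebibliography}{BKHS26}

\bibitem[A$^+$25]{A25} F.~Arnault, P.~Gaborit, W.~Rozendaal, N.~Saussay and G.~Zémor. Upper bounds on the minimum distance of structured LDPC codes. arXiv:2501.19125, 2025.

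\bibitem[AZ26]{AZ26} P.~Akhiani and Y.~Zhang. Distance of RAA codes over large finite fields (with applications in zkSNARKs and PCGs). Cryptology ePrint Archive, Paper 2026/524.

\bibitem[B04]{B04} M.~Breiling. A logarithmic upper bound on the minimum distance of turbo codes. \emph{IEEE Trans. Inform. Theory}, 50(8), 2004.

\bibitem[B$^+$22]{B22} E.~Boyle, G.~Couteau, N.~Gilboa, Y.~Ishai, L.~Kohl, N.~Resch and P.~Scholl. Correlated pseudorandomness from expand-accumulate codes. In \emph{CRYPTO}, 2022.

\bibitem[B$^+$24]{B24} A.~R. Block, Z.~Fang, J.~Katz, J.~Thaler, H.~Waldner and Y.~Zhang. Field-agnostic SNARKs from expand-accumulate codes. In \emph{CRYPTO}, 2024.

\bibitem[BKHS26]{BKHS26} I.~Bocharova, B.~Kudryashov, H.~D.~L. Hollmann and V.~Skachek. Non-binary LDPC codes for data storage. arXiv:2605.08500, 2026.

\bibitem[BMS09]{BMS09} L.~Bazzi, M.~Mahdian and D.~A. Spielman. The minimum distance of turbo-like codes. \emph{IEEE Trans. Inform. Theory}, 55(1), 2009.

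\bibitem[G63]{G63} R.~G. Gallager. \emph{Low-Density Parity-Check Codes}. MIT Press, 1963.

\bibitem[HYH26]{HYH26} B.~Han, H.~Yildiz and B.~Hassibi. On codes with support-constrained parity checks. arXiv:2605.08644, 2026.

\bibitem[K]{K} M.~Khabbazian. Asymptotically optimal distance-tail bounds for large-field RAA codes. Preprint, University of Alberta.

\bibitem[NV08]{NV08} A.~Naor and J.~Verstraëte. Parity check matrices and product representations of squares. \emph{Combinatorica}, 28(2), 2008.

\bibitem[RG11]{RG11} E.~Rosnes and A.~Graell i Amat. On the analysis of weighted nonbinary repeat multiple-accumulate codes. arXiv:1101.5966, 2011.

\bibitem[TZ06]{TZ06} J.-P. Tillich and G.~Zémor. On the minimum distance of structured LDPC codes with two variable nodes of degree 2 per parity-check equation. In \emph{IEEE International Symposium on Information Theory}, 2006.

\bibitem[W91]{W91} V.~K. Wei. Generalized Hamming weights for linear codes. \emph{IEEE Trans. Inform. Theory}, 37(5), 1991.

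\end{thebibliography}

\end{document}
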